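# Exact Minimax Risk for High-Dimensional Identification of Low-Rank Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines the exact error with which a linear dynamic system of fixed rank can be identified when the sample size is proportional to the dimension. The ratio is arbitrary, so least squares need not have a unique solution. The data come either from repeated experiments on a possibly unstable system or from one trajectory of a stable system. We prove two results. *(i)* For Gaussian noise and inputs, no estimator captures more of the hidden subspace than a matrix $M$, obtained from a fixed point equation whose size is at most three times the rank. *(ii)* For noise and inputs with independent sub-Gaussian entries, a polynomial-time spectral estimator captures $M$ to any prescribed accuracy, without knowing the dynamics on that subspace. Together they give the limit of the minimax risk in Frobenius norm and, among low-rank estimators, in operator norm. They also give the sharp sample threshold for nontrivial identification. This threshold can be an arbitrarily small fraction of the dimension, and the nuclear norm heuristic can fail to attain it.

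## 1. Introduction

Models of economies, neural recordings and networks often have as many state variables as there are observations. A common remedy is to assume that the dynamics act through a few hidden directions, so that the coefficient matrix has low rank. One would then like to know how many samples are needed and how much error remains.

We study these questions for the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\tag{1}$$
where $[A,B]$ has rank at most $r$. Li [1] restarts the system $N$ times, keeps the last transition of each experiment, and fits it with a nuclear norm penalty. For $N\ge C(n+m)$ the operator norm error is $O(\sqrt{(n+m)/N})$. Frobenius norm bounds for stable low-rank autoregressions are given in [2,3]. Least squares is analyzed in [4–6], and instance-specific bounds for rank-adaptive estimation are obtained in [7]. These results describe the error up to constant or logarithmic factors, once the sample size is a large multiple of the dimension. They do not settle the regime that motivates the rank constraint, where the sample size is comparable to the dimension or smaller.

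We solve the problem in that regime. Pad $[A,B]$ with zero rows and write it as $Q\theta Q^\top$, where $Q$ has at most $3r$ orthonormal columns. From $\theta$ and the sampling ratios we compute a matrix $0\preceq M\prec I$. The best possible squared Frobenius error converges to
$$\|\theta\|_{\rm F}^2-\|M^{1/2}\theta M^{1/2}\|_{\rm F}^2,$$
and there is a similar formula in operator norm (Theorem 1). Identification is possible exactly when an explicit spectral radius exceeds one. For instance, let $A=avv^\top$ with $\|v\|_2=1$ and $0<|a|<1$, and observe one trajectory of length $T$ without inputs. The zero estimate can be beaten if and only if
$$\lim\frac Tn>\frac{(1-a^2)^3}{a^2(1+a^2)(2-a^2)}.\tag{2}$$
For $a=0.9$ the right side is about $0.004$. To our knowledge, neither the exact risk nor the threshold was known for (1).

Exact results are available for other models. Spectral phase transitions go back to [8], and the transition for lagged autocovariances of factor models is found in [9]. Bayes risks for additive spiked models are computed in [10,11], and thresholds for several correlated views are studied in [12–14]. Closest in method are the spectral estimators for single-index and multi-index regression with independent samples [15–18]. Our operator (7) is the analogue of the operators in [15,17,18], and our threshold has the form of the message passing threshold in [16]. A matrix Dyson equation for such operators is analyzed in [18].

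Here the samples are dependent, the perturbation of their covariance is indefinite and unknown, and we need optimality among all estimators at every sample size. The main step is an identity for the posterior second moment of $Q$ (Proposition 1). It implies that the learnable part of $Q$ lies in the approximate kernel of one explicit operator. The size of that part then follows from the bulk spectrum alone, much as in the spherical spin glass [19]. No free energy or outlier eigenvalue has to be computed.

Section 2 sets up the model. Section 3 proves the lower bounds, the matching upper bounds and the threshold. Section 4 discusses their scope, and three technical proofs are in the Appendix.

**Notations.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm nuc}$ for the operator, Frobenius and nuclear norms, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\preceq$ for the positive semidefinite order. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$. Constants $c,C>0$ do not depend on $n$. The symbols $o_P$ and $O_P$ denote orders in probability as $n\to\infty$.

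## 2. Problem formulation

Put
$$z(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad e(t)=\begin{bmatrix}w(t-1)\\u(t)\end{bmatrix},\qquad \Theta=\begin{bmatrix}A&B\\0&0\end{bmatrix}.$$
Then (1) reads $z(t)=\Theta z(t-1)+e(t)$ for $t\ge1$. The entries of the noise and the inputs are independent, with mean zero, variance one and sub-Gaussian norm bounded by a fixed constant. In the *Gaussian case* they are standard normal. We take $x(0)=0$. The input $u(0)$ is either zero or drawn like the other inputs.

Fix $r,k_1,k_2$ and let $k=k_1+k_2$. We write
$$\Theta=Q\theta Q^\top,\qquad Q=\operatorname{diag}(Q_1,Q_2),$$
where $Q_1\in\mathbb R^{n\times k_1}$ and $Q_2\in\mathbb R^{m\times k_2}$ have orthonormal columns. The *core* $\theta\in\mathbb R^{k\times k}$ has rank at most $r$, and its last $k_2$ rows vanish. Every system of rank at most $r$ has this form with $k_1=2r$ and $k_2=r$: let the range of $Q_1$ contain the columns of $[A,B]$ and the rows of $A$, and let the range of $Q_2$ contain the rows of $B$. For a system without inputs, the second block is deleted throughout.

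We consider two sampling schemes.

- **Scheme I.** Run $N$ independent trajectories up to a fixed time $T$, and keep the last $\ell$ vectors $z(t)$ of each, where $2\le\ell\le T$. The core is arbitrary. The case $\ell=2$ is the scheme of [1].
- **Scheme II.** Run one trajectory and keep $z(1),\dots,z(T)$. The core must have spectral radius less than one.

Let $p$ be the number of retained vectors, so that $p=N\ell$ or $p=T$. We assume
$$p/n\to\alpha_1\in(0,\infty),\qquad p/m\to\alpha_2\in(0,\infty).$$

Stack the retained vectors as the rows of $Z\in\mathbb R^{p\times(n+m)}$, and the corresponding $e(t)$ as the rows of $G$. The reduced state $f(t)=Q^\top z(t)$ obeys $f(t)=\theta f(t-1)+Q^\top e(t)$, and
$$Z=FQ^\top+G(I-QQ^\top),\qquad F:=ZQ.\tag{3}$$
In the Gaussian case the two terms are independent. Let $\Xi$ be the matrix of all noise and input vectors, one row for each time step. By the standard bound for sub-Gaussian matrices, $\|\Xi\|_{\rm op}/\sqrt n$ has bounded moments and is at most $C$ with probability $1-O(e^{-cn})$.

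For a compact set $\mathcal C$ of cores allowed by the scheme, define
$$\mathfrak R_{\rm F}(\mathcal C)=\inf_{\widehat\Theta}\ \sup_{\theta\in\mathcal C,\,Q}\mathbb E\|\widehat\Theta-\Theta\|_{\rm F}^2,\qquad 
\mathfrak R_{\rm op}(\mathcal C)=\inf_{\operatorname{rank}\widehat\Theta\le r}\ \sup_{\theta\in\mathcal C,\,Q}\mathbb E\|\widehat\Theta-\Theta\|_{\rm op}.$$

## 3. Theoretical results

Let $\mathcal D$ be the space of block diagonal matrices with blocks of sizes $k_1$ and $k_2$, and let $\mathcal D_+$ be its positive semidefinite cone. Write $[X]$ for the block diagonal part of $X$, and put $\alpha=\operatorname{diag}(\alpha_1I_{k_1},\alpha_2I_{k_2})$. Each scheme determines a covariance $\Sigma$ and an averaging map $\tau$.

- In Scheme I, $\Sigma$ is the $\ell k\times\ell k$ covariance of $(f(T-\ell+1),\dots,f(T))$, and $\tau(X)=\alpha[\ell^{-1}\sum_tX_{tt}]$, where the $X_{tt}$ are the diagonal $k\times k$ blocks. A matrix $H\in\mathcal D$ acts as $I_\ell\otimes H$.
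- In Scheme II, $\Sigma(\omega)=(I-e^{-i\omega}\theta)^{-1}(I-e^{i\omega}\theta^\top)^{-1}$ and $\tau(X)=\alpha[\frac1{2\pi}\int_0^{2\pi}X(\omega)\,d\omega]$. Products are taken at each frequency.

In both cases $cI\preceq\Sigma\preceq CI$. Put $S=\Sigma-I$ and
$$\Psi(H)=\tau\big(S(I+H\Sigma)^{-1}HS\big),\qquad \Phi(H)=\tau(SHS).\tag{4}$$
Let $\rho$ be the spectral radius of $\Phi$ on the symmetric matrices in $\mathcal D$. It is proportional to the sample size.

**Lemma 1.**

*(a) For $\epsilon\ge0$ the equation $H=\epsilon I+\Psi(H)$ has a largest solution $H_\epsilon$ in $\mathcal D_+$. It is the only solution there if $\epsilon>0$, and $H_\epsilon\to H_0$ as $\epsilon\downarrow0$.*

*(b) $H_0\ne0$ if and only if $\rho>1$. The projector onto the range of $H_0$ commutes with $\Sigma$.*

*(c) If $1$ is not an eigenvalue of $\Phi$, then $\epsilon\mapsto H_\epsilon$ extends real-analytically to a neighborhood of $0$.*

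*(d) If $\theta_j\to\theta$, every limit point of the bounded sequence $H_0(\theta_j)$ is $\preceq H_0(\theta)$. If $\alpha$ is replaced by $(1-\delta)\alpha$, the largest solution for $\epsilon=0$ tends to $H_0$ as $\delta\downarrow0$.*

**Proof.** See Appendix A. ∎

**Definition 1.** The *overlap matrix* is $M=M(\theta)=I-(I+H_0)^{-1}$. We set
$$\begin{aligned}R_{\rm F}(\theta)&=\|\theta\|_{\rm F}^2-\operatorname{tr}(\theta^\top M\theta M),\\ R_{\rm op}(\theta)&=\max\big\{\|(I-M)^{1/2}\theta\|_{\rm op},\ \|\theta(I-M)^{1/2}\|_{\rm op}\big\}.\end{aligned}$$

**Theorem 1.** *In the Gaussian case, for either scheme and every compact $\mathcal C$,*
$$\lim_{n\to\infty}\mathfrak R_{\rm F}(\mathcal C)=\sup_{\theta\in\mathcal C}R_{\rm F}(\theta),\qquad \lim_{n\to\infty}\mathfrak R_{\rm op}(\mathcal C)=\sup_{\theta\in\mathcal C}R_{\rm op}(\theta).$$

The lower bounds follow from Theorem 2 below, because a supremum over $Q$ dominates an average. The upper bounds are Theorem 3.

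**Remark 1.** With $k_1=2r$, $k_2=r$ and $\mathcal C=\{\|\theta\|_{\rm op}\le L\}$, the class consists of all systems of rank at most $r$ and norm at most $L$ (with $L<1$ in Scheme II). With $\mathcal C=\{\theta\}$, the theorem gives the best risk at one particular system among estimators that do not depend on the choice of orthonormal coordinates.

The link between $M$ and the two losses is elementary. For a projector $\Pi$, put $M_\Pi=Q^\top\Pi Q$. Then
$$\begin{gathered}\|\Theta-\Pi\Theta\Pi\|_{\rm F}^2=\|\theta\|_{\rm F}^2-\operatorname{tr}(\theta^\top M_\Pi\theta M_\Pi),\\ 
\|\Pi^\perp\Theta\|_{\rm op}=\|(I-M_\Pi)^{1/2}\theta\|_{\rm op},\qquad \|\Theta\Pi^\perp\|_{\rm op}=\|\theta(I-M_\Pi)^{1/2}\|_{\rm op}.\end{gathered}\tag{5}$$
All three expressions are continuous and decreasing in $M_\Pi$. We show that $M$ is the largest value of $M_\Pi$ that a data-dependent projector of rank $o(n)$ can reach.

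### 3.1 Posterior Identity and Lower Bounds

Fix a core $\theta$. Let $\mathcal E$ be the space of block diagonal matrices of the same shape as $Q$, and let $\mathcal F=\mathbb R^{p\times k}$. A matrix $\Delta\in\mathcal D$ acts on both by $v\mapsto v\Delta^\top$. Put $D=\operatorname{diag}(nI_{k_1},mI_{k_2})$. For operators $\mathcal X$ on $\mathcal E$ and $\mathcal Y$ on $\mathcal F$, define partial traces with values in $\mathcal D$:
$$\pi(\mathcal X)_{ab}=D_{aa}^{-1}\sum_i\mathcal X_{ia,ib},\qquad \tau_p(\mathcal Y)_{ab}=D_{aa}^{-1}\sum_t\mathcal Y_{ta,tb},$$
for $a,b$ in the same block. Thus $\operatorname{tr}(\Delta\mathcal X)=\operatorname{tr}(D\Delta\,\pi(\mathcal X))$.

Let $\Sigma_p$ be the covariance of $F$, viewed as an operator on $\mathcal F$. It does not depend on $Q$, and $cI\preceq\Sigma_p\preceq CI$. For every fixed product $\mathsf w(\Sigma)$ of factors $\Sigma^{\pm1}$ and elements of $\mathcal D$,
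$$\tau_p(\mathsf w(\Sigma_p))\to\tau(\mathsf w(\Sigma)).\tag{6}$$
In Scheme I this holds because $\Sigma_p=I_N\otimes\Sigma$. In Scheme II, $\mathsf w(\Sigma_p)$ differs from the block Toeplitz matrix with symbol $\mathsf w(\Sigma)$ by $O(1)$ in nuclear norm, since $\theta^j$ decays geometrically.

**Definition 2.** Let $K_p=I-\Sigma_p^{-1}$ and $\Lambda=I+\tau(S)$. Define $\mathcal Z:\mathcal E\to\mathcal F$ by $\mathcal Zv=ZvD^{-1/2}$. The *likelihood operator* of $\theta$ is the symmetric operator
$$\mathcal L=\Lambda-\mathcal Z^*K_p\mathcal Z\quad\text{on }\mathcal E.\tag{7}$$

Put $q=QD^{1/2}$, so that $\mathcal Zq=F$ and $\|q\|_{\rm F}^2=\operatorname{tr}D=O(n)$.

**Proposition 1.** *In the Gaussian case, let $Q_1,Q_2$ be independent and uniformly distributed. Then*
$$\mathbb E\langle\mathcal Lq,\mathcal Tq\rangle=\mathbb E\operatorname{tr}\mathcal T+o(n),$$
*uniformly over operators $\mathcal T$ on $\mathcal E$ that are measurable functions of $Z$ and satisfy $\|\mathcal T\|_{\rm op}\le1$.*

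**Proof.** Let $\mathcal A=\mathcal Z^*K_p\mathcal Z$. By (3), the posterior of $q$ has density proportional to $\exp(\frac12\langle q,\mathcal Aq\rangle)$ with respect to the volume of the compact manifold $\{q\in\mathcal E:q^\top q=D\}$. For fixed $Z$, consider the tangent vector field
$$\xi(q)=(I-qD^{-1}q^\top)\,\mathcal Tq.$$

We compute its divergence. The tangent space is the orthogonal sum of $\{q\Omega:\Omega\in\mathcal D\text{ skew}\}$ and $\{v\in\mathcal E:q^\top v=0\}$. Along a direction $v$ of the first kind, $qD^{-1}q^\top$ is constant, so $\langle v,d\xi[v]\rangle=0$. Along a direction of the second kind,
$$\langle v,d\xi[v]\rangle=\langle v,\mathcal Tv\rangle-\operatorname{tr}\big(v^\top v\,D^{-1}q^\top(\mathcal Tq)\big).$$
The second subspace has bounded codimension in $\mathcal E$, and $\sum v^\top v=D+O(1)$ over an orthonormal basis of it. Hence
$$\operatorname{div}\xi=\operatorname{tr}\mathcal T-\langle q,\mathcal Tq\rangle+O(1).$$

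Next, $\langle\mathcal Aq,\xi\rangle=\langle\mathcal Aq-qW,\mathcal Tq\rangle$, where $W=D^{-1}q^\top(\mathcal Aq)=D^{-1}[F^\top(K_pF)]$. Integration by parts gives $\mathbb E[\operatorname{div}\xi+\langle\mathcal Aq,\xi\rangle\mid Z]=0$, and therefore
$$\mathbb E\langle q+qW-\mathcal Aq,\mathcal Tq\rangle=\mathbb E\operatorname{tr}\mathcal T+O(1).$$
The entries of $W$ are Gaussian quadratic forms with variance $O(1/n)$, and $\mathbb EW=\tau_p(\Sigma_p-I)\to\tau(S)$. Replacing $W$ by $\tau(S)$ changes the left side by at most $\operatorname{tr}D\cdot\mathbb E\|W-\tau(S)\|_{\rm op}=o(n)$. ∎

Call a continuous function $\chi:\mathbb R\to[0,1]$ a *cutoff* if it equals $1$ near $0$. Then $\psi=1-\chi$ and $\widetilde\psi(\lambda)=\psi(\lambda)/\lambda$ are bounded and continuous. Applying Proposition 1 to $\widetilde\psi(\mathcal L)\mathcal T$ gives
$$\mathbb E\langle\psi(\mathcal L)q,\mathcal Tq\rangle=\mathbb E\operatorname{tr}\big(\widetilde\psi(\mathcal L)\mathcal T\big)+o(n).\tag{8}$$
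For any function $\chi$, write $V_\chi=(\chi(\mathcal L)q)D^{-1/2}$. The constant cutoff gives $V_1=Q$. We need two facts from random matrix theory.

**Lemma 2.** *For bounded continuous $\chi_1,\chi_2$, the matrices $\pi(\chi_1(\mathcal L))$ and $V_{\chi_1}^\top V_{\chi_2}$ differ by $o_P(1)$ from their expectations in the Gaussian case, uniformly in $Q$. These expectations do not depend on $Q$.*

**Proof.** See Appendix B. ∎

**Lemma 3.** *In the Gaussian case, let $\operatorname{Im}\zeta$ be sufficiently large and put $K=I-\Sigma^{-1}$. Every limit point $g$ of $\mathbb E\,\pi((\mathcal L-\zeta)^{-1})$ satisfies*
$$\big(\Lambda-\zeta-\tau(K(I-gK)^{-1})\big)\,g=I.\tag{9}$$

**Proof.** See Appendix C. ∎

**Proposition 2.** *There is a $\mathcal D_+$-valued measure $\mu$ on $(0,\infty)$, with bounded support and $\int\lambda^{-1}d\mu=I-M$, such that*
$$\pi(\chi(\mathcal L))\to\int\chi\,d\mu,\qquad V_{\chi_1}^\top V_{\chi_2}\to M+\int\frac{\chi_1\chi_2}{\lambda}\,d\mu\tag{10}$$
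*for bounded continuous $\chi$ and cutoffs $\chi_1,\chi_2$. The convergence is in probability, uniformly in $Q$. If $1$ is not an eigenvalue of $\Phi$, then $\mu$ vanishes near $0$.*

**Proof.** By Lemma 2 it suffices to study Gaussian expectations with uniform $Q$. The measures $\mu_n(J)=\mathbb E\,\pi(\mathbf 1_J(\mathcal L))$ have total mass $I$, and $\|\mathcal L\|_{\rm op}\le C$ with probability tending to one. Pass to a subsequence along which $\mu_n$ converges weakly to a measure $\mu$ with bounded support.

Take $\mathcal T=\mathbf 1_{(-\infty,\epsilon]}(\mathcal L)$ in Proposition 1. The expected number of eigenvalues in $(-\infty,\epsilon]$ is at most $\epsilon\operatorname{tr}D+o(n)$. Since $\epsilon>0$ is arbitrary, $\mu$ is concentrated on $(0,\infty)$.

Let $\psi_j=1-\chi_j$, and abbreviate $\chi_j(\mathcal L)$ to $\chi_j$ and $\psi_j(\mathcal L)$ to $\psi_j$. For $\Delta\in\mathcal D$,
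$$\langle\chi_1q,\Delta\chi_2q\rangle=\langle q,\Delta q\rangle-\langle\psi_1q,\Delta q\rangle-\langle\psi_2q,\Delta^\top\chi_1q\rangle.$$
Apply (8) to the last two terms and use $\psi_1+\chi_1\psi_2=1-\chi_1\chi_2$. As $\Delta$ is arbitrary,
$$\mathbb E\,V_{\chi_1}^\top V_{\chi_2}\to I-\int\frac{1-\chi_1\chi_2}{\lambda}\,d\mu.\tag{11}$$
The left side is positive semidefinite when $\chi_1=\chi_2$. Shrinking their support to $\{0\}$ gives $\int\lambda^{-1}d\mu\preceq I$.

Now let $g(\zeta)=\int(\lambda-\zeta)^{-1}d\mu$. For $\epsilon>0$ we have $0\prec g(-\epsilon)\preceq I$, so $g(-\epsilon)=(I+H)^{-1}$ with $H\in\mathcal D_+$. At such a point $I-gK=g(I+H\Sigma)\Sigma^{-1}$ is invertible, and
$$K(I-gK)^{-1}=S(I+H\Sigma)^{-1}(I+H)=S-S(I+H\Sigma)^{-1}HS.$$
The matrix $I-gK$ is also invertible for large $|\zeta|$. Thus (9) continues analytically to the whole negative axis, where it reads $H=\epsilon I+\Psi(H)$. By Lemma 1(a),
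$$\int(\lambda+\epsilon)^{-1}d\mu=(I+H_\epsilon)^{-1}\qquad(\epsilon>0).$$
This determines $\mu$, so the full sequence converges. Letting $\epsilon\downarrow0$ gives $\int\lambda^{-1}d\mu=I-M$, and (11) becomes (10).

Under the last hypothesis, Lemma 1(c) extends $g$ analytically to a disc around $0$, with real values on the real axis. By Stieltjes inversion, $\mu$ has no mass there. ∎

**Theorem 2.** *In the Gaussian case, let $Q$ be uniform. Every projector $\Pi$ computed from the data and of rank $o(n)$ satisfies*
$$Q^\top\Pi Q\preceq M+o_P(1)I.$$
*Every estimator satisfies $\|\widehat\Theta-\Theta\|_{\rm F}^2\ge R_{\rm F}(\theta)-o_P(1)$. Every estimator of rank $o(n)$ satisfies $\|\widehat\Theta-\Theta\|_{\rm op}\ge R_{\rm op}(\theta)-o_P(1)$. All of this holds even if $\theta$ is known.*

**Proof.** Enlarge $\Pi$ to a block diagonal projector of at most twice the rank. It then acts on $\mathcal E$ by left multiplication, as a projector of rank $o(n)$. Fix a cutoff $\chi$, let $\psi=1-\chi$, and take $\mathcal T=\Pi\psi(\mathcal L)$ in (8). The trace is $o(n)$, so
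$$\mathbb E\|\Pi\psi(\mathcal L)q\|_{\rm F}^2=o(n).$$
Thus $\|\Pi Q-\Pi V_\chi\|_{\rm F}=o_P(1)$, and by (10),
$$Q^\top\Pi Q\preceq V_\chi^\top V_\chi+o_P(1)I\preceq M+\int\frac{\chi^2}{\lambda}\,d\mu+o_P(1)I.$$
The integral tends to zero as the support of $\chi$ shrinks. This proves the first claim.

If $\widehat\Theta$ has rank $o(n)$, let $\Pi$ project onto the sum of its row and column spaces. Its error is at least $\max\{\|\Pi^\perp\Theta\|_{\rm op},\|\Theta\Pi^\perp\|_{\rm op}\}$, and (5) applies.

For the Frobenius bound we may assume $\|\widehat\Theta\|_{\rm F}\le2\|\theta\|_{\rm F}$, since otherwise the zero estimate is better. Write $\widehat\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ keeps the largest $\lceil\sqrt n\rceil$ singular values. Then $\|\Theta_2\|_{\rm op}=O(n^{-1/4})$ and $\langle\Theta_1,\Theta_2\rangle=0$. With $\Pi$ built from $\Theta_1$ as above,
$$\|\widehat\Theta-\Theta\|_{\rm F}^2\ge\|\Theta_1-\Theta\|_{\rm F}^2-2\|\Theta_2\|_{\rm op}\|\theta\|_{\rm nuc}\ge\|\Theta-\Pi\Theta\Pi\|_{\rm F}^2-o(1).$$
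Again (5) applies. ∎

### 3.2 Spectral Screening and Error Bounds

We return to sub-Gaussian noise and inputs. The core is now known only to lie in $\mathcal C$, and all estimates in this subsection are uniform in $\theta\in\mathcal C$ and $Q$. An *initial fraction* of the data means the first trajectories in Scheme I and an initial time segment in Scheme II.

The estimator has two stages. The first collects the low eigenvectors of the likelihood operators of finitely many reference cores.

**Proposition 3.** *For every $\eta>0$ there are $\delta>0$ and a projector $\Pi$, computed from the initial fraction $1-\delta$ of the data, such that*
$$\operatorname{rank}\Pi=o_P(n),\qquad \mathbb P\big[Q^\top\Pi Q\succeq M(\theta)-\eta I\big]\to1.$$

**Proof.** Fix a reference core $\theta'\in\mathcal C$. By Lemma 1(d), choose $\delta'>0$ so that its overlap matrix $M'$ at the ratios $(1-\delta')\alpha$ satisfies $M'\succeq M(\theta')-\eta I$. We also require that $1$ is not an eigenvalue of $(1-\delta')\Phi$, which excludes finitely many values of $\delta'$. By Proposition 2, the corresponding measure has no mass below $2\gamma$, for some $\gamma>0$.

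Let $\widehat{\mathcal L}$ be the operator (7) for $\theta'$, evaluated on the initial fraction $1-\delta'$ of the observed data. *Retain its eigenvectors with eigenvalue at most $\gamma$.*

For the analysis, let $\mathcal L'$ be the same operator evaluated on the data that $Q\theta'Q^\top$ would produce from the same noise and inputs. By (3), $\widehat{\mathcal L}-\mathcal L'$ has rank at most $2k^2$. Proposition 2 therefore shows that $o_P(n)$ eigenvectors are retained, whatever the true core is.

The two data matrices differ in operator norm by at most $C\|\Xi\|_{\rm op}\sum_j\|\theta^j-\theta'^j\|_{\rm op}$. The sum is finite in Scheme I and converges locally uniformly in Scheme II. Hence $\theta'$ has a neighborhood, independent of $n$, on which $\|\widehat{\mathcal L}-\mathcal L'\|_{\rm op}\le\eta\gamma$ with probability tending to one. By Lemma 1(d) we may also assume $M(\theta)\preceq M(\theta')+\eta I$ on it.

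Cover $\mathcal C$ by finitely many such neighborhoods, and let $\delta$ be the smallest of their $\delta'$. Each retained eigenvector is a matrix with $k$ columns. Let $\Pi$ project onto the span of all these columns, over all the reference cores. Then $\operatorname{rank}\Pi=o_P(n)$.

Choose a reference core whose neighborhood contains $\theta$, and a cutoff $\chi$ supported in $[-\eta\gamma,\eta\gamma]$. Put $v=\chi(\mathcal L')q$ and $V=vD^{-1/2}$. By (10), for $\eta<1$, both $V^\top V$ and $V^\top Q$ tend to $M'$. Since $\|\widehat{\mathcal L}v\|_{\rm F}\le2\eta\gamma\|q\|_{\rm F}$, the component of $v$ outside the retained eigenspace has norm at most $2\eta\|q\|_{\rm F}$. Thus $\|\Pi^\perp V\|_{\rm F}\le C\eta$, where $C$ depends only on $k$ and $\alpha$. Expanding $(Q-V)^\top\Pi(Q-V)\succeq0$ gives
$$Q^\top\Pi Q\succeq Q^\top\Pi V+V^\top\Pi Q-V^\top\Pi V\succeq M'-(C\eta+o_P(1))I.$$
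Finally $M'\succeq M(\theta)-2\eta I$. Rescaling $\eta$ completes the proof. ∎

The second stage estimates $\Pi\Theta\Pi$. Least squares on the projected data would be biased, because the discarded coordinates are correlated with the retained ones. We instead use a polynomial in independent sample covariances, an idea due to Kong and Valiant [20].

Cut the unused data into a fixed number of batches, each containing $b\asymp n$ pairs $(y,y')=(z(t-1),z(t))$. In Scheme I we use the last pair of each trajectory. In Scheme II we use time segments, each preceded by a gap of $\lceil\sqrt n\rceil$ steps. Let $\widehat\Gamma_j$ and $\widehat\Gamma_j'$ be the averages of $yy^\top$ and $y'y^\top$ over batch $j$.

In Scheme II, resetting $z$ to zero at the start of each gap changes these matrices by $o_P(1)$ in operator norm. In both schemes we may therefore treat the batches as identically distributed, independent of each other and independent of $\Pi$. Their means are $\Gamma$ and $\Theta\Gamma$, where $I\preceq\Gamma\preceq\kappa I$ and $\kappa$ depends only on $\mathcal C$ and the scheme. Define
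$$\widetilde\Theta_0=0,\qquad \widetilde\Theta_j=\widetilde\Theta_{j-1}+\kappa^{-1}\big(\widehat\Gamma'_j-\widetilde\Theta_{j-1}\widehat\Gamma_j\big),\qquad j=1,\dots,J.$$
The mean of $\widetilde\Theta_J$ is $\bar\Theta_J=\Theta-\Theta(I-\Gamma/\kappa)^J$, so that
$$\|\bar\Theta_J-\Theta\|_{\rm op}\le(1-1/\kappa)^J\|\theta\|_{\rm op}.\tag{12}$$

**Lemma 4.** *Fix $J$. Then $\|\widetilde\Theta_J\|_{\rm op}=O_P(1)$. If $(U_1,U_2)$ is independent of the $J$ batches, and both matrices have operator norm $O_P(1)$ and rank $o_P(n)$, then $\|U_1(\widetilde\Theta_J-\bar\Theta_J)U_2\|_{\rm op}=o_P(1)$.*

**Proof.** For unit vectors $v_1,v_2$, each of $v_1^\top\widehat\Gamma_jv_2$ and $v_1^\top\widehat\Gamma'_jv_2$ is a quadratic form in independent sub-Gaussian variables. Its matrix has operator norm $O(1/b)$ and Frobenius norm $O(b^{-1/2})$. By the Hanson–Wright inequality [21], it deviates from its mean by more than $x$ with probability at most $2e^{-cb\min(x,x^2)}$. A covering argument gives, for fixed contractions $U_1,U_2$ of rank at most $s$,
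$$\|U_1(\widehat\Gamma_j-\Gamma)U_2\|_{\rm op}+\|U_1(\widehat\Gamma_j'-\Theta\Gamma)U_2\|_{\rm op}\le C\big(\sqrt{s/b}+s/b\big)\tag{13}$$
with probability at least $1-Ce^{-s}$. Taking $s=n+m$ proves the first claim. The recursion yields
$$\widetilde\Theta_J-\bar\Theta_J=\kappa^{-1}\sum_{j=1}^J\Big((\widehat\Gamma'_j-\Theta\Gamma)-\widetilde\Theta_{j-1}(\widehat\Gamma_j-\Gamma)\Big)(I-\Gamma/\kappa)^{J-j}.$$
Multiply by $U_1$ and $U_2$. Apply (13) to term $j$, conditionally on $U_1,U_2,\widetilde\Theta_{j-1}$, with $s\to\infty$ and $s=o_P(n)$. ∎

**Theorem 3.** *For every compact $\mathcal C$ and $\eta>0$ there are estimators $\widehat\Theta$ and $\widehat\Theta'$ of rank at most $r$ such that, for all large $n$, all $\theta\in\mathcal C$ and all $Q$,*
$$\mathbb E\|\widehat\Theta-\Theta\|_{\rm F}^2\le R_{\rm F}(\theta)+\eta,\qquad \mathbb E\|\widehat\Theta'-\Theta\|_{\rm op}\le\sup_{\mathcal C}R_{\rm op}+\eta.$$
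*Both use a bounded number of products and spectral decompositions of matrices of size $O(n)$.*

**Proof.** It suffices to prove the bounds with probability tending to one. Indeed, replacing an estimate by zero when its norm exceeds a large constant makes the loss bounded.

Let $\widehat\Theta$ be the best rank $r$ approximation of $\Pi\widetilde\Theta_J\Pi$. Since $\Pi\Theta\Pi$ has rank at most $r$,
$$\|\widehat\Theta-\Pi\Theta\Pi\|_{\rm F}\le2\sqrt{2r}\,\|\Pi(\widetilde\Theta_J-\Theta)\Pi\|_{\rm op}.$$
By (12) and Lemma 4, this is arbitrarily small for large $J$. Proposition 3 and (5) now give the first bound.

For the second, fix $\beta>\beta'>\sup_{\mathcal C}R_{\rm op}$. By Proposition 3 and (5), we can arrange that $\|\Pi^\perp\Theta\|_{\rm op}$ and $\|\Theta\Pi^\perp\|_{\rm op}$ are at most $\beta'$. Then the series
$$\Theta^\circ=\sum_{j\ge0}\beta^{-2j}\,\Pi\Theta\big(\Pi^\perp\Theta^\top\Pi^\perp\Theta\big)^j\Pi$$
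converges at the geometric rate $(\beta'/\beta)^2$, and $\operatorname{rank}\Theta^\circ\le r$.

This is Parrott's completion [22], and it satisfies $\|\Theta-\Theta^\circ\|_{\rm op}\le\beta$. To check this, let $X_{ij}$ be the blocks of $\Theta/\beta$ relative to $(\Pi,\Pi^\perp)$, and write $X=X_{22}$. The two norm bounds give $X_{12}=Y_1(I-X^\top X)^{1/2}$ and $X_{21}=(I-XX^\top)^{1/2}Y_2$ with contractions $Y_1,Y_2$. Summing the series,
$$\frac{\Theta-\Theta^\circ}{\beta}=\begin{bmatrix}Y_1&0\\0&I\end{bmatrix}\begin{bmatrix}-X^\top&(I-X^\top X)^{1/2}\\(I-XX^\top)^{1/2}&X\end{bmatrix}\begin{bmatrix}Y_2&0\\0&I\end{bmatrix},$$
and the middle factor is orthogonal.

To estimate $\Theta^\circ$, truncate the series and replace every occurrence of $\Theta$ by a copy of $\widetilde\Theta_J$ built from its own batches. In each product, exchange these copies for $\bar\Theta_J$ one at a time. The factors to the left and right of the copy being exchanged are independent of it. They have rank $o_P(n)$, because the product begins and ends with $\Pi$. By Lemma 4 the total change is $o_P(1)$. By (12), the result is arbitrarily close to $\Theta^\circ$ when the truncation point and then $J$ are large. Let $\widehat\Theta'$ be its best rank $r$ approximation, which at most doubles the distance to $\Theta^\circ$. ∎

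**Remark 2.** The first bound holds at each core separately. Ignorance of the reduced dynamics therefore costs nothing in Frobenius risk.

### 3.3 Sample Threshold and the Nuclear Norm Heuristic

**Corollary 1.** *In the Gaussian case, the limit of $\mathfrak R_{\rm F}(\{\theta\})$ is smaller than the risk $\|\theta\|_{\rm F}^2$ of the zero estimate if and only if $\rho>1$.*

**Proof.** If $\rho\le1$, then $M=0$. If $\rho>1$, let $E\ne0$ project onto the range of $M$. By Lemma 1(b), $E$ commutes with $\Sigma$. The core is a lag-one covariance times the inverse of a lag-zero covariance, both read off from $\Sigma$, so $E$ commutes with $\theta$. If $E\theta E=0$, then $Ef(t)$ is white noise and $SE=0$. This forces $H_0=\Psi(H_0)=0$, a contradiction. Hence $M^{1/2}\theta M^{1/2}\ne0$. ∎

**Remark 3.** Consider Scheme II without inputs. For $A=avv^\top$,
$$\frac{\rho}{\alpha_1}=\frac1{2\pi}\int_0^{2\pi}\big(|1-ae^{i\omega}|^{-2}-1\big)^2d\omega=\frac{a^2(1+a^2)(2-a^2)}{(1-a^2)^3},$$
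which proves (2). For $A=av_1v_2^\top$ with $v_1,v_2$ orthonormal, one finds $\Phi(H)=\alpha_1\operatorname{diag}(a^4H_{11}+a^2H_{22},\,a^2H_{11})$, so $\rho=\alpha_1a^2(a^2+\sqrt{a^4+4})/2$. At $a=0.9$ the two thresholds are about $0.004n$ and $0.83n$. Thus systems with the same singular values can have thresholds that differ by a factor of more than $200$.

Call an estimator based on pairs $(y_i,y_i')$ a *regression estimator* if replacing the pairs by $(O_1y_i,O_2y_i')$ changes $\widehat A$ into $O_2\widehat AO_1^\top$, for all orthogonal $O_1,O_2$. Least squares with a nuclear norm penalty [1,2] has this property for every value of the penalty, if ties are broken by least Frobenius norm.

**Corollary 2.** *Consider the Gaussian case of Scheme I without inputs, with $T=\ell=2$, $A=avv^\top$, $a\ne0$ and $N/n\to\nu$. Suppose that*
$$\frac1{a^2(2+a^2)}<\nu\le\frac2{a^2(a^2+\sqrt{a^4+4})}.$$
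*Then the limiting minimax Frobenius risk is less than $a^2$, while every regression estimator has risk at least $a^2-o(1)$.*

**Proof.** Here $S=\begin{bmatrix}0&a\\a&a^2\end{bmatrix}$, so $\rho=\nu a^2(2+a^2)>1$, and Corollary 1 gives the first claim.

The regressors $x(1)$ are standard normal. A regression estimator therefore has the same risk at $avv^\top$ as at any $av_1v_2^\top$ with unit $v_1,v_2$. Apply it to the pairs $(u(1),x(2))$ of the system with $A=0$, $B=av_1v_2^\top$, $m=n$ and $u(0)=0$. For that system $\Phi(h_1,h_2)=\nu(a^4h_1+a^2h_2,\ a^2h_1)$, whose spectral radius is at most one. Theorem 2 gives the second claim. ∎

The interval is nonempty for every $a\ne0$, and the ratio of its endpoints tends to $2$ as $a\to0$. The loss arises because a regression estimator ignores that consecutive states lie in the same space.

## 4. Discussions

For a system of fixed rank, the single equation $H=\Psi(H)$ determines the sample threshold, the recoverable part of the hidden subspace and the minimax error. Theorem 3 shows that there is no gap between statistical and polynomial-time performance, and that Gaussian noise is least favorable among the distributions considered.

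Several restrictions remain. The noise covariance is known, the inputs are not chosen by feedback, and a single trajectory must come from a stable system. The operator norm formula concerns estimators of rank $o(n)$. Some such condition is needed, since $aI/2$ estimates $avv^\top$ with error $|a|/2$ without any data. The number of reference cores does not depend on $n$, but it comes from a compactness argument and may be large. A practical procedure, and the case of growing rank, are left open.

## Appendix A. Proof of Lemma 1

Put $P(H)=(I+H\Sigma)^{-1}H$. The identity
$$P(H)=\Sigma^{-1}-\Sigma^{-1}(H+\Sigma^{-1})^{-1}\Sigma^{-1}$$
shows that $\Psi$ is increasing and bounded on $\mathcal D_+$, and analytic near it. Its derivative
$$\Psi'(H)[X]=\tau\big(S(I+H\Sigma)^{-1}X(I+\Sigma H)^{-1}S\big)$$
preserves $\mathcal D_+$. With $Y=H^{1/2}\Sigma H^{1/2}$ we also have
$$P(tH)=tH^{1/2}(I+tY)^{-1}H^{1/2},\qquad P'(H)[H]=H^{1/2}(I+Y)^{-2}H^{1/2}.$$
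On the range of $H$, the spectrum of $Y$ is bounded away from zero and is at most $C\|H\|_{\rm op}$. Hence, for $0<t<1$, there is $c=c(H,t)>0$ such that
$$\begin{gathered}\Psi(tH)\succeq(1+c)\,t\,\Psi(H),\qquad (1+c)\Psi'(H)[H]\preceq\Psi(H),\\ (1+c)\Psi(H)\preceq\Phi(H)\preceq(1+C\|H\|_{\rm op})\Psi(H).\end{gathered}\tag{A.1}$$

*(a)* Iterate $H\mapsto\epsilon I+\Psi(H)$ from a large multiple of $I$. The iterates decrease to a solution $H_\epsilon$. It dominates every *subsolution*, that is, every $H\in\mathcal D_+$ with $H\preceq\epsilon I+\Psi(H)$. Thus $H_\epsilon$ increases with $\epsilon$. Its limit as $\epsilon\downarrow0$ is a solution dominating $H_0$, and so equals $H_0$.

Let $H$ be any solution for some $\epsilon>0$, and let $t\in(0,1]$ be maximal with $H\succeq tH_\epsilon$. Then $H\succeq\epsilon I+t\Psi(H_\epsilon)=tH_\epsilon+(1-t)\epsilon I$, which forces $t=1$.

*(b)* If $H_0\ne0$, then $\Phi(H_0)\succeq(1+c)H_0$, so $\rho>1$. Conversely, the Perron–Frobenius theorem for cones gives a nonzero $X\in\mathcal D_+$ with $\Phi(X)=\rho X$. If $\rho>1$, then $tX$ is a subsolution for small $t>0$ by (A.1), and $H_0\succeq tX$.

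Let $E$ project onto the range of $H_0$. Since $\Phi(H_0)\preceq CH_0$, we have $\tau(E^\perp SH_0SE^\perp)=0$. Taking the trace gives $ESE^\perp=0$, so $E$ commutes with $\Sigma$.

*(c)* By (b), $\Phi$ preserves the symmetric matrices supported on the range of $E^\perp$, and it agrees with $\Psi'(H_0)$ on them. The spectral radius of this restriction is an eigenvalue, so it is not $1$. It cannot exceed $1$, for the argument in (b) would give $H_0\succeq tX$ with $X\neq0$ supported there. Therefore $X=\sum_{j\ge0}\Phi^j(E^\perp)$ converges, and $H_0+X\succ0$. By (A.1),
$$\Psi'(H_0)[H_0+X]\preceq(1+c)^{-1}H_0+X-E^\perp\prec H_0+X.$$
Since $\Psi'(H_0)$ preserves $\mathcal D_+$, its spectral radius is less than one. The analytic implicit function theorem gives a locally unique solution near $(\epsilon,H)=(0,H_0)$. By (a), it equals $H_\epsilon$ for small $\epsilon\ge0$.

*(d)* The bound on $\Psi$ is locally uniform in $\theta$, and a limit point of $H_0(\theta_j)$ solves the equation for $\theta$. For the second claim, let $H^{(\delta)}$ be the largest solution of $H=(1-\delta)\Psi(H)$. Then $H^{(\delta)}\preceq H_0$. For each $t\in(0,1)$, (A.1) shows that $tH_0$ is a subsolution of this equation when $\delta$ is small. Hence $H^{(\delta)}\succeq tH_0$ for such $\delta$. ∎

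## Appendix B. Proof of Lemma 2

We use the interpolation method of [23]. Rotating states and inputs shows that the Gaussian expectations do not depend on $Q$. Since $\|\mathcal L\|_{\rm op}\le C(1+\|\Xi\|_{\rm op}^2/n)$, uniform approximation on a bounded interval reduces the lemma to polynomial $\chi_1,\chi_2$.

Put $X=\Xi/\sqrt n$, filling the missing entries at time zero with unused independent normal variables. By (3), $\mathcal Z$ is a sum of a bounded number of terms $UXU'$ with deterministic bounded $U,U'$. Each entry in question is therefore a constant plus a bounded number of terms
$$h(X)=\operatorname{tr}(U_1X_1U_2X_2\cdots U_dX_d),\qquad X_j\in\{X,X^\top\},$$
where $d$ is bounded, $\|U_1\|_{\rm nuc}\le C$ and $\|U_j\|_{\rm op}\le C$.

Write $\partial_{ti}=\partial/\partial X_{ti}$, and let $\Upsilon$ stand for a bound of the form $C(1+\|X\|_{\rm op})^C$. For $s\ge1$, the derivative $\partial_{ti}^sh$ is a sum of a bounded number of products of $s$ matrix entries, each at most $\Upsilon$ in size. One factor is the $(t,i)$, $(i,t)$, $(t,t)$ or $(i,i)$ entry of a matrix $Y$ that contains $U_1$, so that $\|Y\|_{\rm nuc}\le\Upsilon$. For $s=1$ only the first two cases occur. Since $\sum_{t,i}|Y_{ti}|\le Cn\|Y\|_{\rm F}$ and $\sum_t|Y_{tt}|\le\|Y\|_{\rm nuc}$,
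$$\sum_{t,i}|\partial_{ti}h|^2\le\Upsilon,\qquad \sum_{t,i}|\partial_{ti}^sh|\le n\Upsilon.$$
By the Leibniz rule, the second bound also holds for $h^2$.

The first bound and the Poincaré inequality give $\operatorname{Var}h=O(1/n)$ in the Gaussian case. In general, let $X^{\rm G}$ be an independent Gaussian version of $X$, and put $X(u)=\sqrt u\,X+\sqrt{1-u}\,X^{\rm G}$. The cumulant expansion is finite and exact for polynomials, and its second order terms cancel. Thus
$$\frac d{du}\mathbb Eh(X(u))=\sum_{s\ge3}\frac{u^{s/2-1}}{2(s-1)!\,n^{s/2}}\sum_{t,i}\operatorname{cum}_s(\Xi_{ti})\,\mathbb E\,\partial_{ti}^sh(X(u))=O(n^{-1/2}).$$
The same holds for $h^2$. Hence $h$ has its Gaussian mean up to $o(1)$, and its variance tends to zero. ∎

## Appendix C. Proof of Lemma 3

We use Gaussian integration by parts, as in [24]. Define $\mathcal Gv=GvD^{-1/2}$. By (3), $\mathcal Z-\mathcal G$ has rank at most $k^2$. At a cost of $O(1/n)$ in the partial trace, we may therefore replace the resolvent by
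$$\mathcal R=(\Lambda-\zeta-\mathcal G^*K_p\mathcal G)^{-1},\qquad \|\mathcal R\|_{\rm op}\le1/\operatorname{Im}\zeta.$$

Let $\mathcal G'$ be an independent copy of $\mathcal G$. For fixed operators of compatible sizes, an entrywise calculation gives
$$\mathbb E[\mathcal G'\mathcal X\mathcal G'^*]=\pi(\mathcal X),\qquad \mathbb E[\mathcal G'^*\mathcal Y\mathcal G']=\tau_p(\mathcal Y),\qquad \|\mathbb E[\mathcal G'\mathcal W\mathcal G']\|_{\rm op}\le C\|\mathcal W\|_{\rm op}/n.$$
The last bound holds because each of the $k^2$ blocks is either zero or a transposed block of $\mathcal W$ divided by $n$ or $m$.

The derivative of $\mathcal R$ in the direction $\mathcal G'$ is $\mathcal R(\mathcal G'^*K_p\mathcal G+\mathcal G^*K_p\mathcal G')\mathcal R$. Put $\mathcal U=\mathcal G\mathcal R\mathcal G^*$. Integrating by parts in the leftmost Gaussian factor gives, with errors in operator norm,
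$$\begin{aligned}\mathbb E\,\mathcal U&=\mathbb E\big[\pi(\mathcal R)(I+K_p\mathcal U)\big]+O(1/n),\\ \mathbb E[\mathcal G^*K_p\mathcal G\mathcal R]&=\mathbb E\big[\tau_p(K_p+K_p\mathcal UK_p)\,\mathcal R\big]+O(1/n).\end{aligned}$$

By Lemma 2, $\pi(\mathcal R)\to g$ in $L^2$ along the chosen subsequence. Also $\|\mathcal U\|_{\rm op}$ has bounded moments, and $\|gK_p\|_{\rm op}\le1/2$ when $\operatorname{Im}\zeta$ is large. The first identity then gives $\mathbb E\,\mathcal U=(I-gK_p)^{-1}g+o(1)$, so that
$$K_p+K_p(\mathbb E\,\mathcal U)K_p=K_p(I-gK_p)^{-1}+o(1).$$
Apply $\mathbb E\,\pi$ to $I=(\Lambda-\zeta)\mathcal R-\mathcal G^*K_p\mathcal G\mathcal R$ and use the second identity. This gives
$$I=\big(\Lambda-\zeta-\tau_p(K_p(I-gK_p)^{-1})\big)g+o(1).$$
Expanding the inverse in its Neumann series and using (6) proves (9). ∎
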